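# Optimal Stationarity & Objective Gap Convergence for Non-Convex Non-Concave Min-Max Problems with KL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the oracle complexity of stochastic min-max problems that are non-convex, non-concave and possibly non-smooth, when the inner problem satisfies a Kurdyka–Łojasiewicz (KL) condition with exponent $\theta_y\in[1/2,1]$. This range runs from the Polyak–Łojasiewicz (PL) condition to the gradient domination found in reinforcement learning. To our knowledge, matching bounds were not known for any $\theta_y>1/2$.

We show that an $\epsilon$-stationary point of the primal function costs $\Theta(\epsilon^{-8\theta_y})$ stochastic subgradients, or $\Theta(\epsilon^{-4\theta_y})$ exact gradients in the smooth case. If the primal function is also KL, with exponent $\theta_x$, an $\epsilon$ objective gap costs $\Theta(\epsilon^{1-8\theta_x\theta_y})$ stochastic subgradients. The lower bounds hold for all randomized algorithms. The upper bounds extend the Lyapunov function of Guo, Yan, Yuan and Yang to non-concave problems. They also lower the $O(\epsilon^{-10})$ bound for two-sided gradient dominated games to $O(\epsilon^{-7})$, with a guarantee on the duality gap.

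## 1 Introduction

Min-max problems in which neither player faces a convex problem arise in competitive reinforcement learning and in learning against parameterized adversaries. We study the **weakly-convex weakly-concave** problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y),\tag{1}$$

where $\mathcal X,\mathcal Y$ are closed convex sets and $f$ may be non-smooth in both variables. The function is accessed through unbiased stochastic subgradients.

Without more structure, (1) is intractable even locally (Daskalakis et al., 2021). A standard remedy is a KL condition on the inner problem: the slope of $f(x,\cdot)$ is at least a multiple of its suboptimality raised to a power $\theta_y$. With exact gradients and smooth or composite $f$, Li et al. (2025) find an $\epsilon$-stationary point in $O(\epsilon^{-4\theta_y})$ steps. For $\theta_y\ge1/2$, this was known to be optimal only at $\theta_y=1/2$. With noise and exponent $1$ on both sides, Daskalakis et al. (2020) reach an $\epsilon$ objective gap in $O(\epsilon^{-10})$ steps. *How does the optimal complexity depend on the KL exponent, and does it require smoothness?*

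We answer both questions. Our starting point is an idea of Guo et al. (2023) for strongly concave problems: follow a proximal stage-wise method through the sum of its objective gap and the duality gap of the regularized function. We make three contributions.

- **Algorithms.** We analyze a stage-wise method that regularizes both variables. The dual anchor moves fully after each stage, while the primal anchor moves by a small fraction. The method needs neither smoothness nor concavity.
- **Analysis.** Without concavity, the duality gap of the $x$-regularized problem cannot be reduced by a convex-concave solver. We replace it with two terms. The solver contracts one, and the KL condition controls the other. A single Lyapunov inequality then gives stationarity, objective gap and duality gap bounds.
- **Optimality.** We construct smooth instances on which no randomized algorithm does better. For stationarity, the bounds match in all parameters up to a numerical constant. For the objective gap, they match up to one logarithm in the noise-free term.

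Table 1 summarizes the results. We do not claim that the duality gap bound is optimal.

**Table 1.** Dependence of oracle complexity on $\epsilon$. The objective gap column assumes a primal or $x$-side condition, and the duality gap column assumes an $x$-side condition.

| | Stationarity | Objective gap | Duality gap | Conditions |
|---|---|---|---|---|
| Guo et al. (2023) | – | $\widetilde O(\epsilon^{-1})$ | $\widetilde O(\epsilon^{-1})$ | smooth, PL, strongly concave |
| Yang et al. (2022) | $O(\epsilon^{-4})$ | – | – | smooth, $\theta_y=1/2$ |
| Daskalakis et al. (2020) | – | $O(\epsilon^{-10})$ | – | smooth, $\theta_x=\theta_y=1$ |
| Li et al. (2025) | $O(\epsilon^{-4\theta_y})$ | – | – | composite, no noise |
| **This paper** | $\Theta(\epsilon^{-4\theta_y})$ | $\widetilde\Theta(\epsilon^{1-4\theta_x\theta_y})$ | $\widetilde O(\epsilon^{1-4\theta_x\theta_y})$ | smooth, no noise |
| **This paper** | $\Theta(\epsilon^{-8\theta_y})$ | $\Theta(\epsilon^{1-8\theta_x\theta_y})$ | $O(\epsilon^{1-8\theta_x\theta_y})$ | noisy, smooth or non-smooth |

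## 2 Related Work

### 2.1 Non-Convex Min-Max Optimization

Proximal methods for weakly-convex concave problems were developed by Rafique et al. (2022) and Yan et al. (2020). The latter relate the duality gaps of consecutive regularized problems, and Guo et al. (2023) build their Lyapunov function on that relation. Liu et al. (2021) treat weakly-convex weakly-concave problems under a Minty condition, which we do not assume. Grimmer et al. (2023) study the saddle value of the doubly regularized function.

Slowly moving anchors, with a related potential function, appear in Zhang et al. (2020). Zheng et al. (2023) use anchors on both sides for smooth problems with exact gradients. Our algorithm is a stochastic stage-wise relative of theirs.

For smooth concave inner problems, the stationarity exponents are $3$ without noise and $6$ with noise, with lower bounds for zero-respecting methods due to Q. Wu et al. (2026). For strongly concave inner problems, the leading stochastic term is linear in the condition number (W. Wu et al., 2026).

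### 2.2 KL Games

For smooth problems with a PL inner problem of condition number $\kappa$, Yang et al. (2022) obtain $O(\kappa\epsilon^{-2})$ without noise and $O(\kappa^2\epsilon^{-4})$ with noise. The closest lower bound to ours is that of Pan and Li (2026), who show that the first of these is optimal. Yang et al. (2020) analyze two-sided PL games.

General exponents are treated without noise by Li et al. (2025) and Zheng et al. (2023). Khan and Xu (2026) use variance reduction, which needs regularity of the individual sample functions and lies outside our oracle model.

Our lower bound borrows several devices:

- the chain functions and random rotations of Carmon et al. (2020);
- the Bernoulli masking and smoothed progress indicator of Arjevani et al. (2023);
- the interleaving of primal and dual chains of Li et al. (2021) and Zhang et al. (2021);
- the observation of Yue et al. (2023) that non-convex chains can be PL.

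The additional task here is to keep the KL inequality valid at every point. A sum of independent dual chains loses it when $\theta_y>1/2$.

## 3 Preliminaries

All norms are Euclidean. A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex, and $\partial h$ denotes its Fréchet subdifferential. Its *slope* on a closed convex set $\mathcal C$ is $|\partial h|(u)=\operatorname{dist}(0,\partial(h+\iota_{\mathcal C})(u))$, where $\iota_{\mathcal C}$ is the indicator of $\mathcal C$. For smooth $h$, this is the distance from $-\nabla h(u)$ to the normal cone at $u$.

Write $u=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $F(u)=\partial_xf(u)\times\partial_y(-f)(u)$. Let $\Pi$ be the projection onto $\mathcal Z$. Define

$$P(x)=\sup_{y\in\mathcal Y}f(x,y),\quad D(y)=\inf_{x\in\mathcal X}f(x,y),\quad P_*=\inf_{\mathcal X}P,\quad \mathrm{Gap}(x,y)=P(x)-D(y).$$

**Assumption 1.** On a product of open convex sets containing $\mathcal Z$, $f$ is finite, $f(\cdot,y)$ is $\rho$-weakly convex, and $-f(x,\cdot)$ is $\rho$-weakly convex. A point $(x_0,y_0)\in\mathcal Z$ with $\mathrm{Gap}(x_0,y_0)\le\Delta$ is given.

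**Assumption 2.** A call at $u\in\mathcal Z$ returns a fresh random vector $\mathcal G(u)$ with mean in $F(u)$ and variance at most $\sigma^2$. Moreover, $\|g-g'\|\le\sigma+\rho\|u-u'\|$ for all $u,u'\in\mathcal Z$, $g\in F(u)$ and $g'\in F(u')$.

**Remark.** This covers two standard settings. If $\nabla f$ is $\rho$-Lipschitz, then $\sigma\ge0$ is just the noise level. If $f$ is non-smooth, with subgradients bounded by $B$ and $\mathbb E\|\mathcal G\|^2\le B^2$, take $\sigma=2B$.

Following Davis and Drusvyatskiy (2019), we measure stationarity through the Moreau envelope

$$\Phi(z)=\min_{x\in\mathcal X}\{P(x)+\rho\|x-z\|^2\},\qquad \nabla\Phi(z)=2\rho(z-\hat x(z)),$$

where $\hat x(z)$ is the minimizer. A random point $z$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(z)\|^2\le\epsilon^2$.

## 4 KL Problems and Applications in Machine Learning

**Definition 1.** Let $\mu>0$ and $\theta\in[1/2,1]$. A function $h$ is *$(\mu,\theta)$-KL* on $\mathcal C$ if $\inf_{\mathcal C}h$ is finite and $|\partial h|(u)^2\ge2\mu\,(h(u)-\inf_{\mathcal C}h)^{2\theta}$ for all $u\in\mathcal C$.

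**Definition 2.** Problem (1) satisfies

- the *$y$-side KL condition* if $-f(x,\cdot)$ is $(\mu_y,\theta_y)$-KL on $\mathcal Y$ for every $x\in\mathcal X$;
- the *primal KL condition* if $P$ is $(\mu_x,\theta_x)$-KL on $\mathcal X$;
- the *$x$-side KL condition* if $f(\cdot,y)$ is $(\mu_x,\theta_x)$-KL on $\mathcal X$ for every $y\in\mathcal Y$.

The distinction between the last two follows Guo et al. (2023). We state our bounds using the *condition numbers at accuracy $r$*,

$$\kappa_x(r)=1+\frac{\rho}{\mu_x}r^{1-2\theta_x},\qquad \kappa_y(r)=1+\frac{\rho}{\mu_y}r^{1-2\theta_y}.$$

Both are non-increasing in $r$. Changing $r$ by a factor $a\ge1$ changes $\kappa_x-1$ and $\kappa_y-1$ by a factor of at most $a$. The upper bounds use the KL condition only through the next lemma. All proofs are in the appendices.

**Lemma 3.** Let $h$ be $(\mu,\theta)$-KL on $\mathcal C$, and let $u$ minimize $h+\rho\|\cdot-c\|^2$ over $\mathcal C$. For every $r>0$,

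$$h(u)+\rho\|u-c\|^2-\inf_{\mathcal C}h\le r+2\Big(1+\frac\rho\mu r^{1-2\theta}\Big)\rho\|u-c\|^2 .$$

Two families of applications motivate these conditions.

**Zero-sum stochastic games.** With directly parameterized policies and an initial distribution of full support, the expected payoff is smooth and gradient dominated for each player (Daskalakis et al., 2020). This is the case $\theta_x=\theta_y=1$.

**Parameterized adversaries.** Suppose $f(x,y)=h(x,c(y))$, where $h(x,\cdot)$ is concave and $c$ has a Lipschitz inverse and a bounded convex image. An example is distributionally robust learning with parameterized weights $c(y)$. The $y$-side condition then holds with $\theta_y=1$, also for non-smooth losses (Fatkhullin et al., 2024). In particular, it holds for concave problems on a bounded $\mathcal Y$.

## 5 Algorithms, Stationarity and Objective Gap Convergence

The following is assumed from here on.

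**Assumption 3.** Problem (1) satisfies the $y$-side KL condition.

For an anchor $v=(z,w)\in\mathcal Z$, let

$$f_v(x,y)=f(x,y)+\rho\|x-z\|^2-\rho\|y-w\|^2 .$$

This function is $\rho$-strongly convex in $x$ and $\rho$-strongly concave in $y$. Denote its saddle point on $\mathcal Z$ by $u^*(v)=(x^*,y^*)$, its saddle value by $\Psi(v)$, and its duality gap by $\mathrm{Gap}_v$. Each stage of Algorithm 1 runs stochastic extragradient (Juditsky et al., 2011) on $f_v$, starting from the previous output.

> **Algorithm 1: Doubly Proximal Stage Method**
>
> Input: accuracies $r_1,\dots,r_J$ and phase lengths $K_1,\dots,K_J$. Write $v_k=(z_k,w_k)$ and $\bar u_k=(\bar x_k,\bar y_k)$.
>
> 1. Set $v_0=(x_0,y_0)$, $\bar u_0=\mathcal A(v_0,v_0,\Delta/16)$ and $k=0$.
> 2. For $j=1,\dots,J$, set $\lambda=1/(48\kappa_y(r_j))$ and repeat $K_j$ times:
>    - $z_{k+1}=z_k+\lambda(\bar x_k-z_k)$ and $w_{k+1}=\bar y_k$;
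>    - $\bar u_{k+1}=\mathcal A(v_{k+1},\bar u_k,\lambda r_j/4)$;
>    - $k\leftarrow k+1$.
> 3. Return $(z_\tau,\bar x_\tau,\bar y_\tau)$ with $\tau$ uniform on $\{k-K_J,\dots,k-1\}$.

> **Algorithm 2: Stage Solver $\mathcal A(v,u_0,\delta)$**
>
> 1. Set $\eta=\min\{1/(6\rho),\ \delta/(13\sigma^2)\}$ and $T=\lceil512/(\eta\rho)\rceil$. Let $\mathcal G_v(u)=\mathcal G(u)+2\rho(u-v)$.
> 2. For $t=0,\dots,T-1$, set $\tilde u_t=\Pi(u_t-\eta\mathcal G_v(u_t))$ and $u_{t+1}=\Pi(u_t-\eta\mathcal G_v(\tilde u_t))$.
> 3. Return $\frac1T\sum_t\tilde u_t$.

One run of Algorithm 2 makes $O(1+\sigma^2/(\rho\delta))$ oracle calls.

### 5.1 Basic Results

**Theorem 4.** Let Assumptions 1–3 hold and $\epsilon^2\le\rho\Delta$. Run Algorithm 1 with $J=1$, $r_1=\epsilon^2/(64\rho)$ and $K_1=\lceil1152\,\kappa_y(r_1)\rho\Delta/\epsilon^2\rceil$. Then $z_\tau$ is $\epsilon$-stationary. With $\kappa=\kappa_y(\epsilon^2/\rho)$, the number of oracle calls is

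$$O\Big(\frac{\kappa\rho\Delta}{\epsilon^2}+\frac{\kappa^2\rho\Delta\sigma^2}{\epsilon^4}\Big).\tag{2}$$

**Remark.** Since $\kappa=\Theta(\epsilon^{2-4\theta_y})$, the two terms have orders $\epsilon^{-4\theta_y}$ and $\epsilon^{-8\theta_y}$. For $\theta_y=1/2$, this recovers the bound of Yang et al. (2022) without smoothness.

We outline the proof. The Lyapunov function is

$$V_k=\big[\Phi(z_k)-P_*\big]+\underbrace{\big[\Phi(z_k)-\Psi(v_k)\big]}_{R_k}+8\underbrace{\mathrm{Gap}_{v_k}(\bar u_k)}_{G_k}.\tag{3}$$

The term $R_k$ measures the dual error of $w_k$ in the $x$-regularized problem, which is still non-concave. It bounds the error in the direction taken by the primal anchor. The KL condition bounds $R_k$ by $r$ plus a multiple of the progress made by the dual anchor. With a small $\lambda$, that progress pays for the error, and

$$\mathbb E[V_{k+1}]\le\mathbb E\Big[V_k-\frac{\lambda}{4\rho}\|\nabla\Phi(z_k)\|^2\Big]+8\lambda r .$$

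### 5.2 Improved Guarantees under the Primal KL Condition

**Theorem 5.** Let Assumptions 1–3 and the primal KL condition hold, and let $\epsilon\le\Delta$. Define

$$\bar\kappa(\epsilon)=\kappa_x(\epsilon)\,\kappa_y\big(\epsilon/\kappa_x(\epsilon)\big).$$

Let $\epsilon_j=2^{1-j}\Delta$, and let $J$ be the first index with $\epsilon_J\le\epsilon/162$. Run Algorithm 1 with $r_j=\epsilon_j/\kappa_x(\epsilon_j)$ and $K_j=\lceil576\,\bar\kappa(\epsilon_j)\rceil$. Then $\mathbb E[P(\bar x_\tau)]-P_*\le\epsilon$, and the number of oracle calls is

$$O\Big(\bar\kappa(\epsilon)\log\frac{2\Delta}{\epsilon}+\frac{\bar\kappa(\epsilon)^2\sigma^2}{\rho\epsilon}\Big).\tag{4}$$

**Remark.** Here $\bar\kappa(\epsilon)=\Theta(\epsilon^{1-4\theta_x\theta_y})$, so the stochastic term has order $\epsilon^{1-8\theta_x\theta_y}$. The guarantee concerns $P$ itself, even when $f$ is non-smooth.

### 5.3 Matching Lower Bounds

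An algorithm here is any randomized procedure that makes a bounded number of oracle calls in $\mathcal Z$ and returns a point of $\mathcal X$. The dimension is unrestricted.

**Theorem 6.** There is a numerical constant $C_0$ such that the following hold for all $\sigma\ge0$ and $\theta_x,\theta_y\in[1/2,1]$.

(a) Suppose $\rho\Delta\ge C_0\epsilon^2$ and $\kappa=\kappa_y(\epsilon^2/\rho)\ge C_0$. Any algorithm that returns an $\epsilon$-stationary point on every instance satisfying Assumptions 1–3 needs

$$\Omega\Big(\frac{\kappa\rho\Delta}{\epsilon^2}+\frac{\kappa^2\rho\Delta\sigma^2}{\epsilon^4}\Big)\quad\text{calls.}$$

(b) Suppose $\Delta\ge C_0\epsilon$ and both factors of $\bar\kappa(\epsilon)$ are at least $C_0$. Any algorithm that attains expected objective gap $\epsilon$ on every instance satisfying Assumptions 1–3 and the primal KL condition needs

$$\Omega\Big(\bar\kappa(\epsilon)+\frac{\bar\kappa(\epsilon)^2\sigma^2}{\rho\epsilon}\Big)\quad\text{calls.}$$

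Both statements hold already when $\nabla f$ is $\rho$-Lipschitz and $\mathcal X,\mathcal Y$ are Euclidean balls.

**Remark.** With $\sigma=0$, part (a) shows that the exponent $4\theta_y$ of Li et al. (2025) is optimal for primal stationarity. With $\theta_y=1/2$, it shows that the factor $\kappa^2$ of Yang et al. (2022) is necessary. With $\theta_y=1$, it separates gradient domination from concavity, since the exponents are $4$ and $8$ instead of $3$ and $6$.

## 6 Duality Gap Convergence

Under the $x$-side condition, the same run gives a guarantee for both players.

**Theorem 7.** In Theorem 5, replace the primal KL condition by the $x$-side KL condition. Then $\mathbb E[\mathrm{Gap}(\bar x_\tau,\bar y_\tau)]\le\epsilon$, with the same complexity (4).

**Remark.** For $\theta_x=\theta_y=1$ and bounded variance, this is $O(\epsilon^{-7})$. The two-timescale method of Daskalakis et al. (2020) takes $O(\epsilon^{-10})$ calls, needs smoothness, and gives a guarantee for the minimizing player only. Theorem 6 concerns the primal KL class, so it does not show that Theorem 7 is optimal.

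## 7 Conclusion

We determined the complexity of primal stationarity and of the objective gap for weakly-convex weakly-concave problems with a KL inner problem, for every exponent in $[1/2,1]$. In the noise-dominated regime, smoothness does not improve these rates. The optimal complexity under the two-sided condition, and that of game stationarity, are not settled here.

## Appendix A. Properties of the Regularized Function

**Proof of Lemma 3.** Optimality of $u$ gives $|\partial h|(u)\le2\rho\|u-c\|$. Let $\gamma=h(u)-\inf_{\mathcal C} h$. Either $\gamma\le r$, or

$$\gamma\le r^{1-2\theta}\gamma^{2\theta}\le2\frac\rho\mu r^{1-2\theta}\rho\|u-c\|^2.$$

In both cases, adding $\rho\|u-c\|^2$ gives the claim. ∎

Fix $v=(z,w)$. For $u=(x,y)\in\mathcal Z$, let $u^\sharp=(x^\sharp,y^\sharp)$, where $x^\sharp$ minimizes $f_v(\cdot,y)$ and $y^\sharp$ maximizes $f_v(x,\cdot)$. Thus $\mathrm{Gap}_v(u)=f_v(x,y^\sharp)-f_v(x^\sharp,y)$. Let $R(v)=\Phi(z)-\Psi(v)$.

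**Lemma 8.** Under Assumptions 1 and 3, the following hold for every $r>0$.

(a) $f_v(x^\sharp,y)\le\Psi(v)$, and $\mathrm{Gap}_v(u)\ge\frac\rho2\big(\|u-u^*\|^2+\|u^\sharp-u^*\|^2\big)$.

(b) $\|u^*(v)-u^*(v')\|\le2\|v-v'\|$.

(c) $P(x)+\rho\|x-z\|^2\le f_v(x,y^\sharp)+r+2\kappa_y(r)\rho\|y^\sharp-w\|^2$.

(d) $\frac\rho2\|x^*-\hat x(z)\|^2\le R(v)\le r+2\kappa_y(r)\rho\|y^*-w\|^2$.

**Proof.** Strong convexity and strong concavity give

$$f_v(x,y^*)\ge\Psi(v)+\tfrac\rho2\|x-x^*\|^2,\qquad f_v(x^*,y)\le\Psi(v)-\tfrac\rho2\|y-y^*\|^2.\tag{5}$$

They also give $f_v(x,y^\sharp)\ge f_v(x,y^*)+\frac\rho2\|y^\sharp-y^*\|^2$ and $f_v(x^\sharp,y)\le f_v(x^*,y)-\frac\rho2\|x^\sharp-x^*\|^2$. These four inequalities prove (a).

For (b), let $u'=(x',y')=u^*(v')$. By (5), both $f_v(x',y^*)-f_v(x^*,y')$ and $f_{v'}(x^*,y')-f_{v'}(x',y^*)$ are at least $\frac\rho2\|u'-u^*\|^2$. Their sum equals $2\rho\langle u'-u^*,v'-v\rangle$, and Cauchy–Schwarz gives (b).

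Part (c) is Lemma 3 with $h=-f(x,\cdot)$ and $c=w$. Taking $x=x^*$ in (c) gives the upper bound in (d). The lower bound follows from $\Phi(z)\ge f_v(\hat x(z),y^*)$ and (5). ∎

In particular, all three terms of (3) are non-negative.

## Appendix B. One Stage Analysis

**Lemma 9.** Under Assumptions 1 and 2, the output $\bar u=\mathcal A(v,u_0,\delta)$ satisfies

$$\mathbb E[\mathrm{Gap}_v(\bar u)]\le\frac{\rho}{256}\|u_0-u^*(v)\|^2+\delta .$$

**Proof.** Let $g_t=\mathcal G_v(u_t)$ and $\tilde g_t=\mathcal G_v(\tilde u_t)$, with centered noises $\zeta_t$ and $\tilde\zeta_t$. For every $a\in\mathcal Z$, the two projections give

$$2\eta\langle\tilde g_t,u_{t+1}-a\rangle\le\|u_t-a\|^2-\|u_{t+1}-a\|^2-\|u_{t+1}-u_t\|^2,$$

$$2\eta\langle g_t,\tilde u_t-u_{t+1}\rangle\le\|u_{t+1}-u_t\|^2-\|\tilde u_t-u_{t+1}\|^2-\|\tilde u_t-u_t\|^2 .$$

Adding them and using Young's inequality,

$$2\eta\langle\tilde g_t,\tilde u_t-a\rangle\le\|u_t-a\|^2-\|u_{t+1}-a\|^2+\eta^2\|\tilde g_t-g_t\|^2-\|\tilde u_t-u_t\|^2 .$$

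By Assumption 2,

$$\|\tilde g_t-g_t\|^2\le4\big(\|\zeta_t\|^2+\|\tilde\zeta_t\|^2+\sigma^2+9\rho^2\|\tilde u_t-u_t\|^2\big).$$

Since $\eta\rho\le1/6$, summation gives, simultaneously for all $a\in\mathcal Z$,

$$\frac1T\sum_t\langle\tilde g_t,\tilde u_t-a\rangle\le\frac{\|u_0-a\|^2}{2\eta T}+\Xi,\qquad \Xi=\frac{2\eta}T\sum_t\big(\|\zeta_t\|^2+\|\tilde\zeta_t\|^2+\sigma^2\big).$$

Take $a=\bar u^\sharp$. Write $G=\mathrm{Gap}_v(\bar u)$ and $\bar\zeta=\frac1T\sum_t\tilde\zeta_t$. Since $f_v$ is convex-concave, $G\le\frac1T\sum_t\langle\tilde g_t-\tilde\zeta_t,\tilde u_t-a\rangle$. Hence

$$G\le\frac{\|u_0-u^*\|^2+\|a-u^*\|^2}{\eta T}+\Xi-\frac1T\sum_t\langle\tilde\zeta_t,\tilde u_t-u^*\rangle+\frac{2\|\bar\zeta\|^2}{\rho}+\frac\rho8\|a-u^*\|^2 .$$

By Lemma 8(a) and $\eta T\rho\ge512$, the terms containing $\|a-u^*\|^2$ total at most $G/2$. The sum over $t$ has mean zero, $\mathbb E\,\Xi\le6\eta\sigma^2$, and $\mathbb E\|\bar\zeta\|^2\le\sigma^2/T$. Therefore

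$$\mathbb E\,G\le\frac\rho{256}\|u_0-u^*\|^2+12\eta\sigma^2+\frac{4\sigma^2}{\rho T}.$$

The last two terms total at most $13\eta\sigma^2\le\delta$. ∎

## Appendix C. Proof of Theorem 4

Consider a step of Algorithm 1 with accuracy $r$. Write $\kappa_y=\kappa_y(r)$ and define

$$A_k=\rho\|\hat x(z_k)-z_k\|^2,\qquad S_k=\rho\|y^*(v_k)-w_k\|^2,\qquad \Lambda_k=A_k+12\kappa_yS_k+192\kappa_yG_k .$$

**Lemma 10.** Under Assumptions 1–3, $\mathbb E V_0\le3\Delta$ and

$$\mathbb E[V_{k+1}\mid v_k,\bar u_k]\le V_k-\lambda\Lambda_k+8\lambda r.\tag{6}$$

**Proof.** We have $\Phi(z_0)\le P(x_0)$, and both $P_*$ and $\Psi(v_0)$ are at least $D(y_0)$. So the first two terms of $V_0$ are each at most $\Delta$. Also $\frac\rho2\|v_0-u^*(v_0)\|^2\le\mathrm{Gap}_{v_0}(v_0)\le\Delta$, so Lemma 9 gives $8\,\mathbb EG_0\le\Delta/16+\Delta/2$. Thus $\mathbb EV_0\le3\Delta$.

For (6), drop the index $k$ and mark the index $k+1$ by a prime. Put

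$$d=\hat x(z)-z,\quad b=x^*-\hat x(z),\quad e=(e_x,e_y)=\bar u-u^*,\quad m=z'-z=\lambda(d+b+e_x).$$

*The envelope.* Using $\hat x(z)$ as a candidate in the definition of $\Phi(z')$,

$$\Phi(z')\le\Phi(z)-2\rho\langle d,m\rangle+\rho\|m\|^2.\tag{7}$$

*The saddle value.* Since $w'=\bar y$,

$$f_{v'}(x,y^*)=f_v(x,y^*)-2\rho\langle x-z,m\rangle+\rho\|m\|^2+S-\rho\|e_y\|^2 .$$

Now use $\Psi(v')\ge\min_xf_{v'}(x,y^*)$, inequality (5), and $\frac\rho2\|x-x^*\|^2-2\rho\langle x-x^*,m\rangle\ge-2\rho\|m\|^2$. This gives

$$\Psi(v')\ge\Psi(v)-2\rho\langle d+b,m\rangle-\rho\|m\|^2+S-\rho\|e_y\|^2.\tag{8}$$

*The stage gap.* By Lemma 8(b), $\|\bar u-u^*(v')\|^2\le2\|e\|^2+8\|m\|^2+16\|e_y\|^2+16S/\rho$. Lemma 9 with $\delta=\lambda r/4$ then gives

$$8\,\mathbb EG'\le\tfrac\rho{16}\|e\|^2+\tfrac\rho4\|m\|^2+\tfrac\rho2\|e_y\|^2+\tfrac12S+2\lambda r.\tag{9}$$

*Combination.* Since $V=2\Phi-\Psi-P_*+8G$, inequalities (7)–(9) yield

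$$\mathbb EV'-V\le-2\rho\langle d-b,m\rangle+\tfrac{13}4\rho\|m\|^2-\tfrac12S+\tfrac32\rho\|e_y\|^2+\tfrac\rho{16}\|e\|^2-8G+2\lambda r .$$

We have

$$\langle d-b,d+b+e_x\rangle\ge\tfrac34\|d\|^2-\tfrac54\|b\|^2-2\|e_x\|^2,\qquad \|m\|^2\le3\lambda^2(\|d\|^2+\|b\|^2+\|e_x\|^2).$$

Using $\lambda\le1/48$, we obtain

$$\mathbb EV'-V\le-\lambda A+3\lambda\rho\|b\|^2-\tfrac12S+2\rho\|e\|^2-8G+2\lambda r .$$

Lemma 8(a) gives $2\rho\|e\|^2\le4G$. Lemma 8(d) and $\lambda=1/(48\kappa_y)$ give $3\lambda\rho\|b\|^2\le6\lambda R\le6\lambda r+S/4$. The right side is therefore at most $-\lambda A-S/4-4G+8\lambda r$, which is (6). ∎

**Proof of Theorem 4.** Sum (6) and use $\|\nabla\Phi(z_k)\|^2=4\rho A_k\le4\rho\Lambda_k$:

$$\mathbb E\|\nabla\Phi(z_\tau)\|^2\le4\rho\Big(\frac{3\Delta}{\lambda K_1}+8r_1\Big)\le\epsilon^2 .$$

There are $O(\kappa\rho\Delta/\epsilon^2)$ stages, and each makes $O(1+\kappa\sigma^2/\epsilon^2)$ calls. ∎

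## Appendix D. Proof of Theorem 5 and Theorem 7

We treat the two theorems together. Let $\mathrm{Err}_k=P(\bar x_k)-P_*$ under the primal KL condition, and $\mathrm{Err}_k=\mathrm{Gap}(\bar x_k,\bar y_k)$ under the $x$-side KL condition.

**Lemma 11.** In phase $j$, with $\kappa_x=\kappa_x(\epsilon_j)$,

$$\max\{V_k,\mathrm{Err}_k\}\le14\epsilon_j+6\kappa_x\Lambda_k .$$

**Proof.** Drop the index $k$, recall that $\kappa_xr=\epsilon_j$, and let $(x^\sharp,y^\sharp)=\bar u^\sharp$. Lemma 8(d) gives $R\le r+2\kappa_yS$. Lemma 8(a) gives $\rho\|y^\sharp-w\|^2\le2S+4G$, so by Lemma 8(c),

$$P(\bar x)\le f_v(\bar x,y^\sharp)+r+4\kappa_yS+8\kappa_yG.\tag{10}$$

*Primal condition.* Lemma 3 with $h=P$ gives $\Phi(z)-P_*\le\epsilon_j+2\kappa_xA$. Hence $V\le2\epsilon_j+2\kappa_x\Lambda$. By Lemma 8(a),(d), $f_v(\bar x,y^\sharp)\le\Psi(v)+G\le\Phi(z)+G$. So (10) gives the same bound for $\mathrm{Err}$.

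*$x$-side condition.* For $y\in\mathcal Y$, let $\xi$ minimize $f_v(\cdot,y)$. Lemma 3 with $h=f(\cdot,y)$ gives

$$f_v(\xi,y)\le D(y)+\epsilon_j+2\kappa_x\rho\|\xi-z\|^2.\tag{11}$$

First take $y=y^*$, so that $\xi=x^*$. We have $D(y^*)\le P_*$, and $\rho\|x^*-z\|^2\le2A+4R$ by Lemma 8(d). Thus

$$V=\Psi(v)-P_*+2R+8G\le\epsilon_j+4\kappa_xA+10\kappa_xR+8G\le11\epsilon_j+4\kappa_x\Lambda .$$

Next take $y=\bar y$, so that $\xi=x^\sharp$. By Lemma 8(a),(d), $\rho\|x^\sharp-z\|^2\le3(2G+2R+A)$. Combining (10) and (11),

$$\mathrm{Err}\le G+r+4\kappa_yS+8\kappa_yG+\epsilon_j+6\kappa_x(2G+2R+A)\le14\epsilon_j+6\kappa_x\Lambda .$$

This proves the lemma. ∎

**Proof of Theorems 5 and 7.** In phase $j$, put $\alpha=\lambda/(6\kappa_x)$, so that $\alpha K_j\ge2$. Lemmas 10 and 11 give

$$\mathbb EV_{k+1}\le(1-\alpha)\mathbb EV_k+62\alpha\epsilon_j .$$

If $\mathbb EV\le200\epsilon_j$ at the start of the phase, then $\mathbb EV\le(200e^{-2}+62)\epsilon_j\le200\epsilon_{j+1}$ at its end. The hypothesis holds for $j=1$ by Lemma 10, and hence for every $j$. Summing (6) over the last phase and applying Lemma 11,

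$$\mathbb E\,\mathrm{Err}_\tau\le14\epsilon_J+6\kappa_x\Big(\frac{200\epsilon_J}{\lambda K_J}+8r_J\Big)\le162\epsilon_J\le\epsilon .$$

Phase $j$ makes $O\big(\bar\kappa(\epsilon_j)+\bar\kappa(\epsilon_j)^2\sigma^2/(\rho\epsilon_j)\big)$ calls. The function $\bar\kappa$ is non-increasing, and $\bar\kappa(\epsilon/a)\le a^3\bar\kappa(\epsilon)$ for $a\ge1$. Since $\epsilon_J>\epsilon/324$, summing over $j$ gives (4). ∎

## Appendix E. Proof of Theorem 6

We build an instance whose inner problem is PL with condition number $O(n)$ and has suboptimality $O(r)$ *everywhere*. These two properties together imply the KL condition for every exponent.

**Proposition 12.** There is a numerical constant $c\in(0,1)$ with the following property. Let $N,n\ge1$ be integers, $r,\rho>0$ and $\sigma\ge0$. In a sufficiently large dimension there is a family of instances on fixed Euclidean balls, with $\rho$-Lipschitz gradients and oracle variance at most $\sigma^2$, such that:

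(i) For all $(x,y)\in\mathcal Z$, the gap $\gamma=P(x)-f(x,y)$ satisfies $\gamma\le20r$ and $|\partial(-f(x,\cdot))|(y)^2\ge c\rho\gamma/n$.

(ii) For all $x\in\mathcal X$, $P(x)-P_*\le5Nr$ and $|\partial P|(x)^2\ge c\rho(P(x)-P_*)/N$. Also, $\mathrm{Gap}(0,0)\le21Nr$.

(iii) For any algorithm making at most $\frac{Nn}{16}\big(1+\frac{n\sigma^2}{\rho r}\big)$ calls, there is an instance on which, with probability at least $3/4$, its output $x$ satisfies $P(x)-P_*\ge Nr/5$ and $\|\nabla\Phi(x)\|^2\ge c\rho r$.

**Proof of Theorem 6.** Given $r$, set $n=\lfloor c(\kappa_y(r)-1)/40\rfloor$. Then $c\rho/n\ge2\mu_y(20r)^{2\theta_y-1}$, so (i) implies the $y$-side KL condition.

For part (a), take $r=2\epsilon^2/(c\rho)$ and $N=\lfloor\Delta/(21r)\rfloor$. For large $C_0$ we have $N,n\ge1$, $N=\Omega(\rho\Delta/\epsilon^2)$ and $n=\Omega(\kappa)$. Within the budget in (iii), the output has $\mathbb E\|\nabla\Phi\|^2\ge\frac32\epsilon^2$.

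For part (b), take $N=\lfloor c(\kappa_x(\epsilon)-1)/100\rfloor$ and $r=10\epsilon/N$. Then $c\rho/N\ge2\mu_x(5Nr)^{2\theta_x-1}$, so (ii) implies the primal KL condition. For large $C_0$ we have $N,n\ge1$, $21Nr\le\Delta$, $r=\Theta(\epsilon/\kappa_x(\epsilon))$ and $Nn=\Omega(\bar\kappa(\epsilon))$. Within the budget in (iii), the expected objective gap is at least $\frac32\epsilon$.

In both cases the budget has the claimed order. ∎

The rest of this appendix proves Proposition 12.

### E.1 Construction

Fix a non-decreasing $C^\infty$ function $\varphi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $\psi(t)=\frac12(1+\sin\frac{\pi t}2)$ on $[-1,1]$, extended by $0$ on the left and $1$ on the right. Let $\chi(t)=\min\{t+\frac12,0\}^2$. Then

$$\psi'+|\chi'|\ge\tfrac14\ \text{ on }(-\infty,\tfrac12],\qquad (\psi')^2\ge1-\psi\ \text{ on }[0,\infty),\qquad(\chi')^2=4\chi.\tag{12}$$

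For the first inequality, split the range at $-3/4$. The second follows from $(\psi')^2=\frac{\pi^2}4\psi(1-\psi)$.

*Primal chain.* For $x\in\mathbb R^N$, with the convention that the coordinate $x_0$ equals $1$, let

$$e_i(x)=1-\varphi(x_{i-1})\psi(x_i),\qquad Q(x)=\sum_{i=1}^N\big(e_i(x)+\chi(x_i)\big).$$

*Scales.* Define

$$\omega_i=\varphi(4x_{i-1}),\qquad b_i=\varphi(2x_{i-1})\Big[1-\varphi\Big(\sum_{l=i}^N\varphi(4x_l)^2\Big)\Big],\qquad s_i=2^{-i}+(1-2^{-i})b_i .$$

If $b_{i'}>0$, then $x_{i'-1}>1/8$. This forces $\omega_{i'}=1$ and $b_i=0$ for all $i<i'$. Consequently,

$$\omega_i<1\ \Rightarrow\ s_i=2^{-i},\qquad\text{at most one }b_i\text{ is non-zero},\qquad\sum_is_i^2\le\tfrac43.\tag{13}$$

*Dual chains.* The variable $y=(y_{ij})$ has $N$ blocks of $2n$ coordinates, ordered lexicographically. Put $u_{ij}=y_{ij}/s_i$. Define the gates

$$g_{11}=1,\qquad g_{i1}=\omega_i+(1-\omega_i)\varphi(2^iy_{i-1,2n})\ \ (i\ge2),\qquad g_{ij}=\varphi(u_{i,j-1})\ \ (j\ge2).$$

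Let $d_{ij}=1-g_{ij}\psi(u_{ij})$. Let $W_{ij}=1$ for $j\le n$, and $W_{ij}=1+e_i(x)$ for $j>n$. Finally, set

$$H(x,y)=\sum_{i,j}s_i^2\big(W_{ij}d_{ij}+\chi(u_{ij})\big),\qquad \bar f(x,y)=nQ(x)-H(x,y).$$

By (13), at most one block is enlarged beyond its base scale $2^{-i}$, which keeps $H$ of order $n$. The weights $W_{ij}$ cancel the slope of $nQ$ in $x_i$ until the first half of block $i$ has been traversed.

### E.2 Auxiliary Lemmas

**Lemma 13.**

(a) $Q\ge0$, $Q(\mathbf 1)=0$ and $Q(x)\le N+\|x\|^2$. Moreover, $Q\le17N\|\nabla Q\|^2$ and $\langle-\nabla Q,x\rangle\le\sqrt N\|\nabla Q\|$. If $x_N\le\frac12$, then $\|\nabla Q\|\ge\frac14$.

(b) $0\le H\le4n+\|y\|^2$, and $H(x,\cdot)$ vanishes at a point of norm at most $2\sqrt n$. Moreover, $H\le65n\|\nabla_yH\|^2$ and $\langle-\nabla_yH,y\rangle\le2\sqrt n\|\nabla_yH\|$.

**Proof.** (a) The claims about values are immediate. Every term of $Q$ is non-increasing in every coordinate, so

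$$-\partial_iQ\ge\varphi(x_{i-1})\psi'(x_i)+|\chi'(x_i)|.$$

If some $x_i\le\frac12$, the first such index has $\varphi(x_{i-1})=1$, and so $|\partial_iQ|\ge\frac14$ by (12). Then $\sum_ie_i\le N\le16N\|\nabla Q\|^2$. Otherwise, $e_i=1-\psi(x_i)\le(\partial_iQ)^2$ for all $i$. In both cases $\chi(x_i)\le(\partial_iQ)^2/4$, which gives $Q\le17N\|\nabla Q\|^2$.

Finally, $\partial_iQ=0$ when $x_i\ge1$. Hence $\langle-\nabla Q,x\rangle\le\sum_i|\partial_iQ|\le\sqrt N\|\nabla Q\|$.

(b) Let $L_i=s_i^2\sum_jW_{ij}d_{ij}\le3ns_i^2$. The bound on $H$ follows from (13) and $s_i^2\chi(u_{ij})\le y_{ij}^2$. At the point $y_{ij}=s_i$, all gates equal $1$ and $H=0$. Its squared norm is at most $8n/3$.

Every term of $H$ is non-increasing in every $y_{ij}$, so

$$-\partial_{y_{ij}}H\ge s_i\big(g_{ij}\psi'(u_{ij})+|\chi'(u_{ij})|\big).$$

This derivative vanishes when $y_{ij}\ge s_i$. Hence $\langle-\nabla_yH,y\rangle\le\sum_{i,j}s_i|\partial_{y_{ij}}H|\le2\sqrt n\|\nabla_yH\|$.

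Let $\nabla_iH$ be the gradient in block $i$. Call the block *open* if $g_{i1}=1$, and *finished* if $u_{ij}>\frac12$ for all $j$. There are three cases.

- **Open and finished.** All gates of the block equal $1$, so (12) gives $L_i\le2\|\nabla_iH\|^2$.
- **Open and unfinished.** The first $j$ with $u_{ij}\le\frac12$ has $g_{ij}=1$. Thus $\|\nabla_iH\|^2\ge s_i^2/16$ and $L_i\le48n\|\nabla_iH\|^2$.
- **Not open.** Block $1$ is open, and so is every block that follows a finished one. Hence the first unfinished block $i_0$ is open, and every non-open block $i$ has $i>i_0$. Such a block has $s_i=2^{-i}$ by (13). Together, the non-open blocks contribute at most $3n\sum_{i>i_0}4^{-i}\le ns_{i_0}^2\le16n\|\nabla_{i_0}H\|^2$.

The $\chi$ terms contribute at most $\|\nabla_yH\|^2/4$. Summing gives $H\le65n\|\nabla_yH\|^2$. ∎

**Lemma 14.** There is a numerical constant $\ell_0\ge1$ such that $(\xi,y)\mapsto\bar f(\xi/\sqrt n,y)$ has an $\ell_0$-Lipschitz gradient on $\{\|y\|<5\sqrt n\}$.

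**Proof.** Since $s_i\ge2^{-i}$, the gradient is locally Lipschitz. It therefore suffices to show that, along every line with direction $(\dot x,\dot y)$,

$$|\bar f''|\le C(n\|\dot x\|^2+\|\dot y\|^2)\quad\text{almost everywhere.}\tag{14}$$

Here primes denote derivatives along the line, and $C$ denotes numerical constants.

Each term of $Q$ involves at most two adjacent coordinates and has bounded second derivatives. So $|Q''|\le C\|\dot x\|^2$. Similarly, $|W_{ij}'|\le C\|\dot x\|$ and $|W_{ij}''|\le C\|\dot x\|^2$.

The sum $\Sigma=\sum_{l\ge i}\varphi(4x_l)^2$ satisfies $|\Sigma'|\le C\sqrt\Sigma\|\dot x\|$ and $|\Sigma''|\le C\|\dot x\|^2$. Since $\varphi$ is constant beyond $\frac12$, this gives $(s_i')^2+|s_i''|\le C\|\dot x\|^2$. All derivatives of $\varphi$ vanish wherever $\varphi\in\{0,1\}$, so $s_i'=s_i''=0$ wherever $b_i=0$.

Let $y_{ij}^-$ be the coordinate preceding $y_{ij}$, taken to be $0$ for the first coordinate. Put

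$$E_{ij}=s_i^2\|\dot x\|^2+(s_i')^2+|s_i''|+\dot y_{ij}^2+(\dot y_{ij}^-)^2 .$$

By (13), $\sum_{i,j}E_{ij}\le C(n\|\dot x\|^2+\|\dot y\|^2)$.

As functions of $(s,a,b)$ with $s>0$, both $s^2(1-\varphi(a/s)\psi(b/s))$ and $s^2(1-\psi(b/s))$ have first derivatives bounded by $Cs$ and second derivatives bounded by $C$. This holds because the derivatives of $\varphi$ and $\psi$ are supported in $[-1,1]$.

For $j\ge2$, the term $t_{ij}=s_i^2d_{ij}$ has the first of these two forms. For $j=1$, (13) gives

$$t_{i1}=s_i^2\big(1-\psi(y_{i1}/s_i)\big)+4^{-i}(1-\omega_i)\big(1-\varphi(2^iy_{i1}^-)\big)\psi(2^iy_{i1}).$$

In all cases $|t_{ij}|\le s_i^2$, $|t_{ij}'|\le Cs_i\sqrt{E_{ij}}$ and $|t_{ij}''|\le CE_{ij}$. The product rule gives $|(W_{ij}t_{ij})''|\le CE_{ij}$.

Finally, $s_i^2\chi(u_{ij})=\min\{y_{ij}+s_i/2,0\}^2$ has second derivative at most $CE_{ij}+|y_{ij}||s_i''|$ in absolute value. At most one $s_i''$ is non-zero, and $\sum_j|y_{ij}|\le8n$. Summing over $i$ and $j$ proves (14). ∎

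We now assign *levels* to the coordinates. For $j\le n$, the coordinate $y_{ij}$ has level $(i-1)n+j$ and is called the *key* of that level. The coordinates $x_i,y_{i,n+1},\dots,y_{i,2n}$ have level $in$. A coordinate is *small* if its absolute value is below $2^{-N}/16$.

**Lemma 15.** Let $0\le m<Nn$, and suppose that all coordinates of level above $m$ are small. Then the partial derivatives of $\bar f$ in these coordinates vanish, except possibly for the key of level $m+1$. That derivative has absolute value at most $1$.

**Proof.** Let $y_{ij}$ be the key of level $m+1$. The coordinates in question are $x_i,\dots,x_N$, the key $y_{ij}$, and all later $y$-coordinates. In a neighborhood of the point, the following hold:

- no $\omega_l$ or $s_l$ depends on $x_i,\dots,x_N$;
- $\omega_l=0$ and $e_l=1$ for $l>i$;
- every gate after position $(i,j)$ is zero, so the corresponding $d$ equals $1$;
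- the $\chi$ terms of all these coordinates vanish.

Thus the only dependence on these $y$-coordinates is through $\psi(u_{ij})$. Its contribution to the gradient is $s_ig_{ij}\psi'(u_{ij})\in[0,1]$.

The only dependence on $x_i,\dots,x_N$ is through $e_i$. It enters $nQ$ with weight $n$, and it enters the last $n$ terms of block $i$ with total weight $ns_i^2$. Hence

$$\partial_{x_i}\bar f=-n(1-s_i^2)\varphi(x_{i-1})\psi'(x_i).$$

If $\varphi(x_{i-1})>0$, then $\varphi(2x_{i-1})=1$, and so $s_i=1$. The derivative is therefore zero. ∎

### E.3 Proof of Proposition 12

*Instances.* Let $h=r/n$ and $a=\sqrt{\ell_0h/\rho}$. Let $\mathcal X,\mathcal Y\subset\mathbb R^d$ be the centered balls of radii $2a\sqrt{Nn}$ and $4a\sqrt n$. For matrices $U\in\mathbb R^{d\times N}$ and $U'\in\mathbb R^{d\times2Nn}$ with orthonormal columns, define

$$f(\mathbf x,\mathbf y)=h\,\bar f(x,y),\qquad x=\frac{U^\top\mathbf x}{a\sqrt n},\qquad y=\frac{U'^\top\mathbf y}{a}.$$

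We call $(x,y)$ the hidden coordinates. By Lemma 14, $\nabla f$ is $\rho$-Lipschitz on a product of open convex sets containing $\mathcal Z$.

By Lemma 13, $P(\mathbf x)=rQ(x)\le5Nr$, $P_*=0$, and $P-f=hH\le20r$. In particular, $\mathrm{Gap}(0,0)\le Nr+20r\le21Nr$.

*Slopes.* If $q$ lies on the boundary of a centered ball and $\langle g,q\rangle\le\frac12\|g\|\|q\|$, then the squared distance from $g$ to the normal cone at $q$ is at least $\frac34\|g\|^2$. By Lemma 13, this applies to $\nabla_{\mathbf y}f$ on $\mathcal Y$ and to $-\nabla P$ on $\mathcal X$. Therefore

$$|\partial(-f(\mathbf x,\cdot))|(\mathbf y)^2\ge\frac{\rho h}{2\ell_0}\|\nabla_yH\|^2,\qquad|\partial P|(\mathbf x)^2\ge\frac{\rho r}{2\ell_0}\|\nabla Q\|^2.\tag{15}$$

Together with Lemma 13, this proves (i) and (ii) with $c=1/(130\ell_0)$.

*Oracle.* Let $1/p=1+n\sigma^2/(\rho r)$. At a query, let $m$ be the largest level containing a hidden coordinate that is not small, with $m=0$ if there is none. If $m<Nn$, the oracle multiplies the gradient component along the key of level $m+1$ by $\beta/p$, where $\beta$ is a fresh Bernoulli($p$) variable. All other components are exact.

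This oracle is unbiased. By Lemma 15, its variance is at most $(\rho h/\ell_0)(1/p-1)\le\sigma^2$.

*Simulation.* Consider an algorithm making $T\le Nn/(16p)$ calls, and treat its output as query $T+1$. Let $U,U'$ be the leading columns of independent Haar orthogonal matrices $O,O'$. Each column inherits the level of its coordinate. Condition on the algorithm's seed and on $\beta_1,\dots,\beta_T$, and put $m_t=\sum_{s<t}\beta_s$.

Define a simulated run as follows. After query $t$, reveal $O^\top\mathbf x_t$, $O'^\top\mathbf y_t$, and all columns of level at most $m_{t+1}$. Give the algorithm the oracle's answer with its components along unrevealed columns deleted. This answer is a function of the revealed data.

Let $\mathcal E$ be the event that, for every $t\le T+1$, all hidden coordinates of query $t$ with level above $m_t$ are small. On $\mathcal E$, Lemma 15 shows that the deleted components are zero. The simulated and true runs then coincide.

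*The event $\mathcal E$ has probability at least $7/8$ for large $d$.* We argue for $O$, and the argument for $O'$ is identical. Let $M=2Nn$, which bounds the number of columns of $U$ and of $U'$.

Let $\mathcal W_t$ be the span of the queries $\mathbf x_s$ with $s<t$ and the columns of $U$ revealed before query $t$. Let $q_t$ be the normalized component of $\mathbf x_t$ orthogonal to $\mathcal W_t$, or $0$ if that component vanishes.

Each revelation evaluates $O$ or $O^\top$ at a vector determined by the past. By induction and invariance of Haar measure, $O$ is conditionally uniform among the orthogonal matrices whose transpose has the revealed restriction to $\mathcal W_t$. So a non-zero $O^\top q_t$ is conditionally uniform on the unit sphere of a subspace of dimension at least $d-T-M$.

Fix $\delta>0$. By Markov's inequality and a union bound, $|\langle q_t,\mathbf u\rangle|\le\delta$ for all $t$ and all columns $\mathbf u$ of $U$, except with probability at most

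$$\frac{(T+1)M}{\delta^2(d-T-M)}.$$

Suppose these bounds hold and $\delta\sqrt{(T+1)M}\le\frac12$. The non-zero $q_s$ are orthonormal, and we can write

$$\mathbf x_t=\sum_{s\le t}\alpha_sq_s+(\text{a combination of columns revealed before query }t),$$

with $\alpha_s=0$ when $q_s=0$. The Gram matrix of the non-zero vectors in this expansion has smallest eigenvalue at least $\frac12$, so $\|\alpha\|^2\le2\|\mathbf x_t\|^2$. An unrevealed column $\mathbf u$ is orthogonal to the revealed ones. Hence

$$|\langle\mathbf u,\mathbf x_t\rangle|\le\delta\sqrt{2(T+1)}\,\|\mathbf x_t\| .$$

The radii of $\mathcal X$ and $\mathcal Y$ do not depend on $d$. Choosing $\delta$ small and then $d$ large proves the claim.

*Conclusion.* By Markov's inequality, $m_{T+1}<Nn/2$ with probability at least $7/8$. So with probability at least $3/4$, the output $\mathbf x$ of the true run has $x_l$ small for every $l\ge N/2$. By averaging, the same holds for some fixed $U,U'$.

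On this event, $e_l(x)\ge1-\psi(1/32)\ge2/5$ for at least $N/2$ indices $l$. Thus $P(\mathbf x)-P_*\ge Nr/5$.

It remains to bound $\|\nabla\Phi(\mathbf x)\|=2\rho\|\mathbf x-\hat{\mathbf x}\|$, where $\hat{\mathbf x}=\hat x(\mathbf x)$. If $\|\mathbf x-\hat{\mathbf x}\|>a\sqrt n/4$, then $\|\nabla\Phi(\mathbf x)\|^2\ge\ell_0\rho r/4\ge c\rho r$. Otherwise, the last hidden coordinate of $\hat{\mathbf x}$ is at most $\frac12$. Lemma 13(a) and (15) then give

$$\|\nabla\Phi(\mathbf x)\|^2\ge|\partial P|(\hat{\mathbf x})^2\ge\frac{\rho r}{32\ell_0}\ge c\rho r .$$

This proves (iii). ∎
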